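# At What Cost Can Risk-Sensitive Reinforcement Learning Be Resolved?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning (RSRL) seeks a policy that maximizes a distortion risk measure of the total return. Zhou et al. solve this problem by policy iteration over whole histories, assuming deterministic transitions and giving no bound on the running time. We remove the assumption and bound the running time from both sides. To each distortion function $g$ we attach an index $D_g(\varepsilon)$ that measures its failure to be concave. We give an algorithm that finds an $\varepsilon$-optimal policy in any finite Markov decision process in time $2^{O(D_g(\varepsilon/20))}$ times a polynomial. Under Gap-ETH, we prove a lower bound of the same form for each $g$ separately. The bounds agree up to constant factors in the exponent and in $\varepsilon$ when $g$ has finitely many convex and concave pieces, and up to a further logarithmic factor in $\varepsilon$ otherwise. In particular, the risk-averse Wang and POW measures and the CPW measure have complexity $2^{\Theta(1/\sqrt\varepsilon)}$. Under ETH, a fully polynomial approximation scheme exists exactly when $g$ is piecewise concave.

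## 1 Introduction

Distortion risk measures [2] are a common way to express risk preferences in reinforcement learning [3]. Zhou et al. [1] showed that applying such a measure greedily at each state does not optimize the risk of the whole trajectory. Their remedy, Trajectory Q-Learning (TQL), conditions on the entire history. Their main theorem says that greedy improvement is then monotone and stops only at an optimal policy, for every distortion risk measure.

That theorem leaves two questions open, and its authors raise both. It assumes deterministic transitions, and its value function has exponentially many entries in the horizon. Other methods allow stochastic transitions, but they leave a non-convex search to a global optimizer [5], guarantee only monotone improvement [6], or come with exponential worst-case bounds [7]. Exact optimization is NP-hard in general [9]. These results do not say how much a given risk measure costs at a given accuracy.

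In this paper, we answer that question through one quantity, the *non-concavity index* $D_g(\varepsilon)$. We propose Bracketed Occupancy Planning (BOP), which is globally $\varepsilon$-optimal under arbitrary stochastic transitions. Its running time is polynomial in the size of the model, including the horizon, and exponential only in the index (Theorem 4.3). We then show that this exponential dependence is necessary for each distortion individually, already at horizon two (Theorem 4.4). This identifies the distortions that admit a fully polynomial scheme (Theorem 4.5). To our knowledge, no such characterization was known, even for spectral risk measures.

## 2 Preliminaries

### 2.1 Markov Decision Processes

A Markov decision process (MDP) $M$ has finite state and action sets, a horizon $H$, an initial state $s_0$, and finitely supported kernels $P_t(r,s'\mid s,a)$ for the reward and the next state. The available actions may depend on the state. All numbers are rational, and $|M|\ge H$ is the bit length of the explicit description. Rewards are nonnegative and normalized so that the return $Z=\sum_{t<H}r_t$ is at most $1$ on every possible trajectory.

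A policy $\pi$ may be randomized and may use all past states, actions and rewards. This class contains the policies of [1].

A discounted problem with rewards in $[0,1]$ fits this model up to error $\gamma^H$: use the rewards $(1-\gamma)\gamma^tr_t$ and stop at time $H$. The objective of [1] averages the risk over initial states, which is handled by solving once for each initial state.

### 2.2 Distortion Risk Measures and RSRL

A *distortion* is a continuous nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines

$$
\beta_g[Z]=\int_0^1 g\big(\Pr(Z>z)\big)\,dz,\qquad \mathrm{OPT}_g=\sup_\pi\beta_g[Z^\pi].
$$

In the notation of [1], $g(x)=1-h_\beta(1-x)$. Convex distortions give the risk-averse *spectral* measures. The definition gives

$$
|\beta_f[Z]-\beta_g[Z]|\le\|f-g\|_\infty,\qquad
Y\le Z\le Y+\delta\ \Rightarrow\ \beta_g[Y]\le\beta_g[Z]\le\beta_g[Y]+\delta. \tag{1}
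$$

We call $g$ *piecewise concave* if $[0,1]$ splits into finitely many intervals on each of which $g$ is concave. We call it *regular* if the same holds with "convex or concave".

### 2.3 Metrics for Complexity

A *table* is a piecewise linear distortion with rational knots and values. We call $g$ *tabulable* if a table $f$ with $\|f-g\|_\infty\le\eta$ can be computed in time $\mathrm{poly}(1/\eta)$. Every Hölder continuous distortion that can be evaluated in polynomial time is tabulable. This includes all the examples in [1].

A *solver for $g$* takes $M$ and a rational $\varepsilon\in(0,1/2]$. It lists the action probabilities of a policy with $\beta_g[Z^\pi]\ge\mathrm{OPT}_g-\varepsilon$. It is *fully polynomial* if it runs in time $\mathrm{poly}(|M|,1/\varepsilon)$.

Our lower bounds use the Exponential Time Hypothesis (ETH) and its gap version (Gap-ETH), stated in Appendix A.2. All logarithms are to base 2.

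## 3 Obstacles in RSRL Optimization

### 3.1 Greedy Improvement Fails under Stochastic Transitions

The policy improvement theorem of [1] becomes false if its assumption is simply dropped. Take the two-step example of that paper with CVaR at level $0.1$, leaving the rewards unnormalized. At each step, a safe action pays $-5$. A risky action pays $100$ with probability $0.9$ and $-10$ otherwise. Now let the next state record the first outcome.

Playing the risky action twice has CVaR $79$. Consider one greedy update based on the conditional law of the whole return.

- After a win, it prefers the safe action, since $95>90$.
- After a loss, it also prefers the safe action, since $-15>-20$.
- At the root, it keeps the risky action, since $79>-15$.

The updated policy has CVaR $-15$. The risk measure couples different branches of the process, so they must be optimized together.

### 3.2 Non-Concavity Leads to Combinatorial Search

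The survival probabilities $\Pr(Z>z)$ that policies can achieve form a convex set. Joint optimization is therefore a convex problem when $g$ is concave. We now measure how far $g$ is from this case.

For an interval $[a,b]$, write the gap between the chord and the graph as

$$
\psi^g_{[a,b]}(\lambda)=(1-\lambda)g(a)+\lambda g(b)-g\big((1-\lambda)a+\lambda b\big),\qquad\lambda\in[0,1].
$$

Let $\operatorname{cav}_I g$ be the least concave majorant of $g$ on a closed interval $I$. The *defect* of $I$ is

$$
\operatorname{def}_g(I)=\max_I\,(\operatorname{cav}_Ig-g)=\max_{[a,b]\subseteq I}\ \max_\lambda\ \psi^g_{[a,b]}(\lambda).
$$

We define the **non-concavity index** by

$$
D_g(\varepsilon)=\sup\sum_i\log\frac{\operatorname{def}_g(I_i)}{\varepsilon}. \tag{2}
$$

The supremum is over finite, possibly empty, families of intervals that are nonoverlapping (their interiors are disjoint) and have defect greater than $\varepsilon$.

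Informally, a solver must locate the return level at which the survival function crosses $I_i$, to precision $\varepsilon/\operatorname{def}_g(I_i)$. The index counts the bits needed to do this for all the intervals.

**Proposition 3.1 (Growth of the index).** *Let $g$ be a distortion and $\varepsilon\le1/2$.*

1. *Always, $D_g(\varepsilon)\le1/\varepsilon$.*
2. *If $g$ is piecewise concave with $k$ pieces, then $D_g(\varepsilon)\le(k-1)\log(1/\varepsilon)$.*
3. *If $g$ is not piecewise concave, then $D_g(\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$.*
4. *If $g$ is regular and Hölder continuous, and $g''\ge\mu>0$ on some interval, then $D_g(\varepsilon)=\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

The proof is in Appendix C.2.

## 4 Solving RSRL

### 4.1 Policy Evaluation

Fix a power of two $K$. Round each reward down to a multiple of $1/K$. Let $y_t$ be the sum of the rounded rewards before time $t$, and put $Y=y_H$. The *survival vector* of a policy has entries $x_k=\Pr(Y\ge k/K)$ for $1\le k\le K$. It is nonincreasing, and

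$$
Y\le Z\le Y+H/K,\qquad\beta_f[Y]=\frac1K\sum_{k=1}^Kf(x_k). \tag{3}
$$

**Lemma 4.1 (Policy evaluation).** *The set $\mathcal X$ of survival vectors of all policies is a linear image of a polytope with a description of size $\mathrm{poly}(|M|,K)$. Each point of that polytope yields a policy that depends only on $(t,s_t,y_t)$ and has the corresponding survival vector.*

This is the standard occupancy-measure construction (see, for example, [13]). We include the argument in Appendix C.3.

### 4.2 Bracketed Occupancy Planning

It remains to maximize (3) over $\mathcal X$. We cover the nonincreasing vectors by boxes on which this objective is nearly concave. The number of boxes needed does not depend on $K$.

**Theorem 4.2 (Bracketing).** *Let $f$ be a table and let $\delta>0$ be rational. The nonincreasing vectors in $[0,1]^K$ are covered by at most $2^{28\max(1,D_f(\delta))}$ boxes $I_1\times\dots\times I_K$, each satisfying*

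$$
\frac1K\sum_{k=1}^K\operatorname{def}_f(I_k)\le8\delta. \tag{4}
$$

*The boxes can be listed in time $2^{28D_f(\delta)}$ times a polynomial in $K$, $1/\delta$ and the input length.*

The proof is in Appendix C.4. For each box, BOP solves

$$
\max\Big\{\frac1K\sum_k(\operatorname{cav}_{I_k}f)(x_k)\ :\ x\in\mathcal X,\ \ x_k\in I_k\text{ for all }k\Big\}. \tag{5}
$$

Each $\operatorname{cav}_{I_k}f$ is a minimum of affine functions, so (5) is a linear program. BOP returns the policy from the program with the largest value. Appendix B lists the steps.

**Theorem 4.3 (Global optimality).** *For every tabulable distortion $g$, BOP is a solver with running time*

$$
2^{28\,D_g(\varepsilon/20)}\cdot\mathrm{poly}(|M|,1/\varepsilon).
$$

*Its policy depends on the history only through $(t,s_t,y_t)$. If $g$ is convex, the policy can be taken deterministic.*

The proof is in Appendix C.5. No assumption on the transitions is needed.

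### 4.3 Optimality and (No) Faster Algorithm

Put $L_g(\varepsilon)=1$ if $g$ is regular, and $L_g(\varepsilon)=\log(1/\varepsilon)$ otherwise.

**Theorem 4.4 (Lower bound).** *Assume Gap-ETH. There are constants $c,C>0$, independent of $g$, such that no tabulable distortion $g$ that is not piecewise concave has a solver with running time*

$$
2^{c\,D_g(C\varepsilon L_g(\varepsilon))}\cdot\mathrm{poly}(|M|,1/\varepsilon).
$$

*This holds even for $H=2$, and even if the solver only has to estimate $\mathrm{OPT}_g$ within $\varepsilon$.*

The proof is in Appendix C.6. Every spectral measure is regular, so for these measures no logarithmic factor appears.

For the piecewise concave distortions that Theorem 4.4 excludes, BOP already runs in polynomial time. The weaker hypothesis ETH is enough to show that there are no other such distortions.

**Theorem 4.5 (Dichotomy).** *Assume ETH. A tabulable distortion has a fully polynomial solver if and only if it is piecewise concave.*

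The proof is in Appendix C.7.

## 5 Related Work

### 5.1 Static Risk in Reinforcement Learning

Dabney et al. [3] used distortions for greedy action selection. Lim and Malik [22] and Zhou et al. [1] showed that this does not optimize the static objective. Augmenting the state by the accumulated reward solves the CVaR problem [4], and Carpin et al. [13] combine this with rounding and occupancy measures.

For spectral measures with bounded spectrum, Bäuerle and Glauner [5] reduce the problem to an outer search over utility functions, which they approximate by piecewise linear ones. Exhaustive search over a uniform discretization of this kind is exponential in $1/\varepsilon$. For all such measures our exponent is $O(1/\sqrt\varepsilon)$. Moghimi and Ku [6] alternate between the inner and outer problems and prove monotone improvement.

Brihaye et al. [7] are closest to us in generality. They optimize cumulative prospect theory values over the polytope of achievable outcome distributions, and they obtain EXPTIME and fixed-parameter upper bounds. Mirzanejad et al. [8] optimize surrogates of the distortion at increasing resolution and report an optimality gap. Regret and sample complexity for static risk are studied in [11, 12].

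### 5.2 Complexity of Non-Convex Planning

Jeantet and Spanjaard [9] proved that optimizing rank-dependent utility in decision trees is NP-hard. Alipour-Vaezi et al. [10] proved that exact quantile evaluation is PP-hard. Our lower bound concerns approximation, holds for each fixed distortion, and gives the exponent.

Several of our tools are classical. The defect is the non-convexity measure of Aubin and Ekeland [15], also used in [16]. Replacing a separable objective by its envelopes on boxes is due to Falk and Soland [14]. The adaptive dyadic splitting behind Theorem 4.2 follows Birman and Solomjak [17]. Our reduction uses the clause–variable consistency test [21] and the standard device of grouping variables. The new ingredients are the index (2), the covering bound in terms of it, and the embedding of formulas into an arbitrary distortion.

## 6 Case Studies

We apply the results to the measures used in [1], and to the Cantor function as an extreme case. The entries follow from Proposition 3.1, Theorems 4.3 and 4.4, and Appendix A.1. Polynomial factors are suppressed, and the lower bounds assume Gap-ETH.

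| Risk measure | $D_g(\varepsilon)$ | Time |
|---|---|---|
| Mean; Wang and POW with $\eta>0$ | $0$ | polynomial |
| CVaR; a fixed finite mixture of CVaRs | $O(\log(1/\varepsilon))$ | polynomial |
| Wang and POW with $\eta<0$ | $\Theta(\varepsilon^{-1/2})$ | $2^{\Theta(1/\sqrt\varepsilon)}$ |
| CPW with $\eta=0.71$ | $\Theta(\varepsilon^{-1/2})$ | $2^{\Theta(1/\sqrt\varepsilon)}$ |
| Cantor function | $\Theta(1/\varepsilon)$ | between $2^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ and $2^{O(1/\varepsilon)}$ |

Thus Wang$(0.75)$ and Wang$(-0.75)$, which appear side by side in the experiments of [1], lie on opposite sides of the dichotomy. The last row shows that the universal exponent $O(1/\varepsilon)$ cannot be improved by more than a logarithmic factor.

## 7 Limitations

**Scope.** Our results concern planning in a known finite model, and we prove no new sample bound. The guarantee is additive, whereas [1] treats exact optimality. Our policies observe rewards and may randomize. They are within $\varepsilon$ of the best policy in the class of [1], or better, but need not belong to that class.

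**Lower bounds.** These are conditional on ETH or Gap-ETH. The hard instances use one stochastic transition, so they do not settle the case of deterministic dynamics. For irregular distortions, we do not know whether the factor $L_g(\varepsilon)$ is needed.

**Efficiency.** We have not optimized the constant $28$ and report no experiments. For CVaR, specialized methods are faster than BOP.

## 8 Conclusion and Future Work

RSRL can be solved to any accuracy, for any tabulable distortion, under stochastic transitions and in time polynomial in the horizon. The remaining cost is governed by the non-concavity index, and under Gap-ETH it cannot be avoided. Natural next steps are to close the logarithmic gap and to find a similar distortion-by-distortion description of sample complexity.

## A Additional Background

### A.1 Typical Distortion Risk Measures

We translate the definitions of [1] into our notation and check the hypotheses of Proposition 3.1.

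- **CVaR** has $g(x)=\max\{0,(x-1+\eta)/\eta\}$. It and its finite mixtures are piecewise linear, hence piecewise concave.
- **POW** has the concave distortion $1-(1-x)^{1+\eta}$ for $\eta\ge0$. For $\eta<0$ it has $g(x)=x^{1+|\eta|}$, which is Lipschitz with $g''>0$ on $(0,1)$.
- **Wang** has $g(x)=\Phi(\Phi^{-1}(x)+\eta)$, so $g'(x)=\exp(-\eta\Phi^{-1}(x)-\eta^2/2)$. It is concave for $\eta>0$ and has $g''>0$ for $\eta<0$. Since $\int_0^1(g')^2=e^{\eta^2}$, it is $\frac12$-Hölder.
- **CPW** has $g(x)=1-w^{-1}(1-x)$, where $w(\tau)=\tau^\eta/(\tau^\eta+(1-\tau)^\eta)^{1/\eta}$. For $\eta=0.71$, $g$ is continuous and semialgebraic. Hence it is Hölder, and $g''$ exists and has constant sign on each of finitely many open pieces. Near zero, $g(x)\sim(\eta x)^{1/\eta}$, so that sign is positive on the first piece.
- **The Cantor function** has defect at least $2^{-j}/6$ on each of the $2^j$ intervals of generation $j$, as seen at $\lambda=2/3$. Taking $2\varepsilon\le2^{-j}/6<4\varepsilon$ gives $D_g(\varepsilon)\ge1/(24\varepsilon)$ for small $\varepsilon$.

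### A.2 Hardness Hypotheses

Formulas are 3-CNF formulas with $n$ variables and $\mathrm{poly}(n)$ clauses. We may assume that every variable occurs and that every clause has exactly three literals, with repetition allowed.

**ETH** [18]. For some $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0n})$.

**Gap-ETH** [19, 20]. For some $c_0>0$ and some rational $\kappa\in(0,1)$, no algorithm with running time $O(2^{c_0n})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\kappa$ of the clauses.

## B Algorithm

**Bracketed Occupancy Planning.** The input is $M$, $g$ and $\varepsilon$.

1. Set $\delta=\varepsilon/10$, and let $K$ be the least power of two with $K\ge H/\delta$.
2. Compute a table $f$ with $\|f-g\|_\infty\le\delta/4$.
3. Solve (5) for every box of Theorem 4.2, skipping infeasible programs.
4. Take an optimal solution of the program with the largest value, and return its policy from Lemma 4.1.

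## C Proofs

### C.1 Basic Properties of the Index

The defect is monotone under inclusion and continuous in the endpoints of the interval. Since $g$ is nondecreasing, $\operatorname{def}_g([a,b])\le g(b)-g(a)$. The index is nonincreasing in $\varepsilon$.

We also have $|\operatorname{def}_f(I)-\operatorname{def}_g(I)|\le2\|f-g\|_\infty$. If $\|f-g\|_\infty\le\delta/4$ and $\operatorname{def}_f(I)>\delta$, it follows that $\operatorname{def}_g(I)>\operatorname{def}_f(I)/2$. Thus, for any two distortions,

$$
\|f-g\|_\infty\le\delta/4\quad\Rightarrow\quad D_f(\delta)\le D_g(\delta/2). \tag{6}
$$

For a table $f$, let $\bar D_f$ be the index restricted to intervals whose endpoints are knots, counting $0$ and $1$ as knots. An optimal family for $\bar D_f(\delta)$ can be found in polynomial time. Indeed, dynamic programming over the knots maximizes the product of the rational numbers $\operatorname{def}_f(I)/\delta$. Moreover,

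$$
\bar D_f(\delta)\le D_f(\delta)\le2\bar D_f(\delta). \tag{7}
$$

For the second inequality, order a family from left to right and enlarge each interval to the nearest knots. Every original interval has positive defect, so it has a knot in its interior. The enlarged intervals in odd positions therefore do not overlap, and neither do those in even positions.

### C.2 Proof of Proposition 3.1

**Part 1.** The defects of nonoverlapping intervals sum to at most $1$, and $\log x\le x$.

**Part 2.** An interval of positive defect contains one of the $k-1$ breakpoints in its interior. So a family has at most $k-1$ members, and each contributes at most $\log(1/\varepsilon)$.

**Part 3.** Suppose that there are never more than $r$ nonoverlapping intervals of positive defect. Given $\delta>0$, scan $[0,1]$ from the left and cut whenever the defect of the current piece reaches $\delta$. This makes at most $r$ cuts, and all pieces have defect at most $\delta$. Let $\delta\to0$ along a subsequence on which the number of cuts is constant and the cuts converge. The limiting pieces have defect zero, so $g$ is piecewise concave.

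Hence a distortion that is not piecewise concave has $r$ nonoverlapping intervals of positive defect for every $r$. For each $r$ this gives $D_g(\varepsilon)\ge r\log(1/\varepsilon)-O_r(1)$.

**Part 4.** Where $g''\ge\mu$, an interval of length $4\sqrt{\varepsilon/\mu}$ has defect at least $2\varepsilon$. This gives the lower bound.

The upper bound uses only regularity and a Hölder bound $|g(x)-g(y)|\le A|x-y|^s$. Cut each convex piece $[u,v]$ at the points $v_l=v-2^{-l}(v-u)$ for $0\le l\le l^*$. Choose $l^*=O(\log(1/\varepsilon))$ so that $g(v)-g(v_{l^*})\le\varepsilon$.

In a family admissible in (2), only $O(\log(1/\varepsilon))$ intervals contain a cut or an endpoint of a piece in their interior. Together they contribute $O(\log^2(1/\varepsilon))$.

Every other interval $[a,b]$ lies in some $[v_{l-1},v_l]$. Its defect is at most $(b-a)(g'(b)-g'(a))$, where $g'\ge0$ denotes the right derivative. By Cauchy–Schwarz, convexity, and the identity $v_l-v_{l-1}=v-v_l$,

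$$
\sum_{I\subseteq[v_{l-1},v_l]}\sqrt{\operatorname{def}_g(I)}\le\sqrt{(v-v_l)\,g'(v_l)}\le\sqrt{g(v)-g(v_l)}\le\sqrt{A\,2^{-sl}}.
$$

The right side is summable in $l$. Since $\log x\le2\sqrt x$, these intervals contribute $O(\varepsilon^{-1/2})$. ∎

### C.3 Proof of Lemma 4.1

For reachable triples $(t,s,y)$, put $m_t(s,y,a)=\Pr(s_t=s,\,y_t=y,\,a_t=a)$. Under any policy these numbers are nonnegative, satisfy $\sum_am_0(s_0,0,a)=1$, and obey

$$
\sum_{a'}m_{t+1}(s',y',a')=\sum_{s,y,a,r}m_t(s,y,a)\,P_t(r,s'\mid s,a)\,\mathbf 1\{y+\lfloor Kr\rfloor/K=y'\}
$$

for $t<H-1$. At $t=H-1$ the right side is the law of $(s_H,Y)$. So the survival vector is linear in $m$.

Conversely, given a solution $m$ of these constraints, play $a$ at $(t,s,y)$ with probability proportional to $m_t(s,y,a)$. Play arbitrarily if all these numbers vanish. By induction on $t$, this policy has occupancies $m$. ∎

### C.4 Proof of Theorem 4.2

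Let $B=2^d$ be the least power of two with $B\ge\max(1,\bar D_f(\delta))$.

**Cells.** Split $[0,1]$ from left to right into closed cells $J_1,\dots,J_p$. Each cell ends at the last knot for which its defect is at most $2\delta$. The procedure makes progress because $f$ is affine between adjacent knots. The union of two consecutive cells has defect greater than $2\delta$. Hence $\lfloor p/2\rfloor\le\bar D_f(\delta)$, and $p\le2B+1$.

**A box containing a given vector.** Let $x$ be nonincreasing, and let $c_k$ be the least index of a cell containing $x_k$. Then $c_1\ge\dots\ge c_K$. For a dyadic block $T\subseteq\{1,\dots,K\}$, let $I_T$ be the union of the cells with indices from $c_{\max T}$ to $c_{\min T}$.

Start with the whole index set, at depth $0$. Split a block $T$ of depth $\ell$ into its two halves whenever

$$
\operatorname{def}_f(I_T)>2\delta\max(1,2^{\ell-d}). \tag{8}
$$

If $T$ is split, then $I_T$ has at least two cells, so $c_{\min T}>c_{\max T}$. In particular, singletons are never split. For each $k$, put $I_k=I_T$, where $T$ is the leaf containing $k$. The resulting box contains $x$.

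**The tree has at most $3B$ leaves.** At most $B-1$ split blocks have depth less than $d$.

Let $T_1,T_2,\dots$ be the inclusion-minimal split blocks of depth at least $d$, from left to right, and let $\ell_i$ be their depths. They are disjoint, and

$$
c_{\max T_i}\ge c_{\min T_{i+1}}>c_{\max T_{i+1}}\ge c_{\min T_{i+2}}.
$$

So the intervals $I_{T_i}$ with $i$ odd do not overlap, and neither do those with $i$ even. By (8),

$$
\sum_i(\ell_i-d+1)\le\sum_i\log\frac{\operatorname{def}_f(I_{T_i})}{\delta}\le2\bar D_f(\delta)\le2B.
$$

Every split block of depth at least $d$ contains some $T_i$. Exactly $\ell_i-d+1$ blocks of depth at least $d$ contain a given $T_i$. Thus there are at most $3B-1$ split blocks in all, and at most $3B$ leaves.

**The defect bound.** A leaf $T$ of depth $\ell(T)$ has $K2^{-\ell(T)}$ elements and fails (8). Therefore

$$
\frac1K\sum_k\operatorname{def}_f(I_k)\le2\delta\sum_{\text{leaves }T}\big(2^{-\ell(T)}+2^{-d}\big)\le2\delta(1+3)=8\delta.
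$$

**Counting.** The box is determined by the tree and by the labels $c_{\min T},c_{\max T}$ of its leaves. The tree has fewer than $6B$ nodes, so its preorder encoding gives at most $2^{6B}$ possibilities.

For a tree with $m\le3B$ leaves, the labels form a nonincreasing sequence of length $2m$ in $\{1,\dots,p\}$. There are $\binom{2m+p-1}{2m}\le2^{8B}$ such sequences.

List all these labelled trees of depth at most $\log K$, and keep the boxes that satisfy (4). The list has at most $2^{14B}$ entries, and $B\le2\max(1,D_f(\delta))$. ∎

### C.5 Proof of Theorem 4.3

Write $F(x)=\frac1K\sum_kf(x_k)$. By (1) and (3), a policy with survival vector $x$ satisfies

$$
F(x)-\delta/4\le\beta_g[Z^\pi]\le F(x)+5\delta/4.
$$

Let $U$ be the largest value among the programs (5), attained at $\hat x$. Every $x\in\mathcal X$ lies in some box, and the envelopes dominate $f$. So $U\ge\max_{\mathcal X}F$. By (4), $F(\hat x)\ge U-8\delta$. The returned policy therefore has value at least $\mathrm{OPT}_g-9.5\delta\ge\mathrm{OPT}_g-\varepsilon$.

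The running time follows from Theorem 4.2, since (6) gives $D_f(\delta)\le D_g(\varepsilon/20)$.

Now suppose $g$ is convex. In step 2, replace $f$ by its greatest convex minorant. This is again a table. It lies between $g-\delta/4$ and the original table, so it is within $\delta/4$ of $g$. After finding $\hat x$, choose a subgradient $\zeta_k$ of $f$ at each $\hat x_k$.

Maximizing $\sum_k\zeta_kx_k$ over $\mathcal X$ means maximizing the expectation of a function of $Y$. Backward induction on $(t,s,y)$ gives a deterministic optimal policy. Its survival vector $x$ satisfies

$$
F(x)\ge F(\hat x)+\frac1K\sum_k\zeta_k(x_k-\hat x_k)\ge F(\hat x).\qquad∎
$$

### C.6 Proof of Theorem 4.4

Call $[a,b]$ a *$(\rho,\xi)$-well* of a table $f$ if $f(a)<f(b)$ and

$$
\psi^f_{[a,b]}(\lambda)\ge\rho\min(\lambda,1-\lambda)-\xi\qquad\text{for all }\lambda\in[0,1].
$$

We first find wells inside intervals of large defect. We then use wells to encode a formula.

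**Lemma C.1 (Finding a well).** *Let $f$ be a table, let $j\ge1$ be an integer, and let $I$ be a rational interval with $e=\operatorname{def}_f(I)\ge2^{-j}$. Then $I$ contains a rational $(e/(50j),0)$-well, which can be found in time polynomial in $j$ and the input length.*

*Proof.* Put $\rho=e/(50j)$. Let $x_*$ be a knot at which $\operatorname{cav}_If-f$ equals $e$. We maintain an interval $[a,b]\ni x_*$ on which $f$ is at most its chord $\ell$. We track

$$
G=\ell(x_*)-f(x_*),\qquad\Delta=f(b)-f(a).
$$

Monotonicity gives $G\le\Delta$. Initially, $a$ and $b$ are the nearest points on either side of $x_*$ where $\operatorname{cav}_If$ touches $f$. Then $G=e$ and $\Delta\le1$.

Suppose $G>2\rho$. Define the tent $\phi(a+\lambda(b-a))=4\rho\min(\lambda,1-\lambda)$, so that $0\le\phi\le2\rho$. The concave envelope of $f+\phi$ on $[a,b]$ is at least $\ell$. Hence it does not touch $f+\phi$ at $x_*$. Let $a'<x_*<b'$ be the nearest points where it does. The envelope is affine between them.

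Write $\ell'$ and $\ell_\phi$ for the chords of $f$ and $\phi$ on $[a',b']$. Then

$$
\ell'-f\ge\phi-\ell_\phi\ge0\qquad\text{on }[a',b']. \tag{9}
$$

At both $a'$ and $b'$ we have $\ell-2\rho\le f\le\ell$. The quantities for $[a',b']$ therefore satisfy

$$
G'\ge G-2\rho,\qquad\Delta'\le\frac{b'-a'}{b-a}\,\Delta+2\rho. \tag{10}
$$

Suppose first that $b'-a'\ge\frac34(b-a)$. Let $u$ and $v$ be the distances of $a'$ and $b'$ from the midpoint of $[a,b]$, divided by $b-a$. These points lie on opposite sides of the midpoint, and $u,v\ge1/4$. At the midpoint, $\phi-\ell_\phi=8\rho uv/(u+v)\ge\rho$. A nonnegative concave function on $[0,1]$ that reaches $\rho$ is at least $\rho\min(\lambda,1-\lambda)$. By (9), $[a',b']$ is the required well.

Otherwise we repeat the step with $[a',b']$. Suppose that $m=3(j+1)$ steps pass without success. All of them are defined, because $e-2m\rho>2\rho$. By (10),

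$$
e-2m\rho\le G\le\Delta\le(3/4)^m+8\rho\le e/2+8\rho.
$$

This gives $e\le(12j+28)\rho\le40j\rho<e$, a contradiction.

Each new endpoint is a knot, an old endpoint, or the midpoint of the old endpoints. So all bit lengths remain polynomial. ∎

**Lemma C.2 (Encoding a formula).** *Let $f$ be a table, $\delta>0$ and $\xi\ge0$. Split the variables of a formula into nonempty groups $G_1,\dots,G_r$, and put $q_i=2^{|G_i|}$. Suppose we are given $2r$ nonoverlapping rational intervals $I_{i,+},I_{i,-}$, where both intervals with index $i$ are $(q_i\delta,\xi)$-wells. In time polynomial in the input length and $\max_iq_i$, one can construct an MDP with $H=2$ and a rational number $\Lambda$ such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}_f\ge\Lambda$;*
- *if every assignment violates at least a fraction $\kappa$ of the clauses, then $\mathrm{OPT}_f\le\Lambda-\kappa\delta/6+\xi$.*

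*Proof.* Draw a uniform clause $Q$ and one of its three literals uniformly. Let $i$ be the group of that literal's variable. Write $\mu$ for the law of $(Q,i)$, and $\mu_i>0$ for the probability of $i$. Identify the assignments of $G_i$ with $\{0,\dots,q_i-1\}$.

For $\alpha=(i,\pm)$, write $I_\alpha=[a_\alpha,b_\alpha]$ and define

$$
\Delta_\alpha=f(b_\alpha)-f(a_\alpha),\qquad
w_\alpha=\frac{\mu_i}{2}\cdot\frac{\min(\Delta_{i,+},\Delta_{i,-})}{\Delta_\alpha}.
$$

These weights have three properties: their sum is at most $1$; the product $w_\alpha\Delta_\alpha$ is the same for both signs; and for each $i$, some sign has $w_\alpha=\mu_i/2$.

Put $z(u)=\sum_{\alpha:\,a_\alpha\ge u}w_\alpha$. On the interior of $I_\alpha$, this function has a constant value $z_\alpha$, the total weight of the wells to the right of $I_\alpha$.

**The MDP.** Draw a hidden uniform variable $U\in[0,1]$.

- If $U$ lies in the interior of no well, the agent moves to a state with a single action and receives $z(U)$.
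- If $U$ lies in the interior of $I_\alpha$ with $\alpha=(i,\pm)$, the agent moves to a clause $Q\sim\mu(\cdot\mid i)$ and observes only $Q$. Its actions are the assignments to all groups meeting $Q$ that satisfy $Q$. Let $v$ be the value it assigns to $G_i$. It receives $z_\alpha+w_\alpha V_\alpha/q_i$, where $V_{i,+}=v$ and $V_{i,-}=q_i-1-v$.

This describes an ordinary MDP. The first step has one action, pays zero, and draws the next state from its marginal law. The second step draws the reward from its conditional law given the state and action. This is valid because the action is independent of $U$ given the state. All kernels are rational and finitely supported, and each state has at most $(\max_iq_i)^3$ actions.

**The value of a policy.** Fix a policy. Let $v_i$ be the random value it assigns to $G_i$ when $Q\sim\mu(\cdot\mid i)$. Given $U\in I_\alpha$, the variable $V_\alpha$ is distributed as $v_i$ or as $q_i-1-v_i$, according to the sign. Put $\lambda_{\alpha,k}=\Pr(V_\alpha\ge k)$ under this conditional law.

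The windows $[z_\alpha,z_\alpha+w_\alpha)$ tile $[0,\sum_\alpha w_\alpha)$, and the return never exceeds $\sum_\alpha w_\alpha$. Divide window $\alpha$ into $q_i$ equal half-open parts, and let $z$ lie in the $k$-th part. The return exceeds $z$ if $U<a_\alpha$, and does not if $U>b_\alpha$. If $a_\alpha<U<b_\alpha$, it exceeds $z$ exactly when $V_\alpha\ge k$. Hence

$$
\Pr(Z>z)=a_\alpha+\lambda_{\alpha,k}(b_\alpha-a_\alpha).
$$

Integrating, and using $\sum_{k=1}^{q_i}\lambda_{\alpha,k}=\mathbb EV_\alpha$, we obtain

$$
\beta_f[Z]=\sum_\alpha w_\alpha\Big(f(a_\alpha)+\frac{\Delta_\alpha\,\mathbb EV_\alpha}{q_i}\Big)-\sum_\alpha\frac{w_\alpha}{q_i}\sum_{k=1}^{q_i}\psi^f_{I_\alpha}(\lambda_{\alpha,k}). \tag{11}
$$

We have $\mathbb EV_{i,+}+\mathbb EV_{i,-}=q_i-1$, and these two expectations have equal coefficients. So the first sum does not depend on the policy. Call it $\Lambda$.

**Satisfiable formulas.** Let the agent always answer according to one satisfying assignment. Then every $\lambda_{\alpha,k}$ is $0$ or $1$, and the second sum in (11) vanishes.

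**Formulas far from satisfiable.** For each $i$, choose $\alpha=(i,\pm)$ with $w_\alpha=\mu_i/2$. Let $m\in\{0,\dots,q_i-1\}$ be the number of indices $k$ with $\lambda_{\alpha,k}\ge1/2$. Then

$$
\sum_k\min(\lambda_{\alpha,k},1-\lambda_{\alpha,k})=\mathbb E|V_\alpha-m|\ge\Pr(v_i\ne\sigma_i),
$$

where $\sigma_i$ is $m$ or $q_i-1-m$, according to the sign. By the definition of a well, the second sum in (11) is at least

$$
\frac\delta2\sum_i\mu_i\Pr(v_i\ne\sigma_i)-\xi.
$$

The sum over $i$ is the probability that the answer to $Q$ differs from $\sigma_i$ on $G_i$, when $(Q,i)\sim\mu$.

The values $\sigma_i$ form an assignment $\sigma$, which violates $Q$ with probability at least $\kappa$. In that event, the answer differs from $\sigma$ on some literal of $Q$. That literal is drawn with probability at least $1/3$. So the sum over $i$ is at least $\kappa/3$, which gives the claim. ∎

**Proof of Theorem 4.4.** Let $c_0$ and $\kappa$ be the Gap-ETH constants. If $g$ is regular, let $k$ be its number of pieces and put $L_j=1$. Otherwise put $k=1$ and $L_j=j$. For $j\ge1$, set

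$$
\theta_j=2^{-j},\qquad\delta_j=\frac{\theta_j}{50L_j},\qquad\varepsilon_j=\frac{\kappa\delta_j}{50}.
$$

**Wells at scale $j$.** Compute a table $f$ within $\varepsilon_j$ of $g$, and an optimal family for $\bar D_f(2\theta_j)$. Give each interval $I$ of the family the *capacity*

$$
\nu(I)=\big\lfloor\log(\operatorname{def}_f(I)/\theta_j)\big\rfloor\in\{1,\dots,j\}.
$$

By (7), and by (6) with $f$ and $g$ exchanged,

$$
\sum_I\nu(I)\ge\bar D_f(2\theta_j)\ge\tfrac12D_f(2\theta_j)\ge\tfrac12D_g(4\theta_j).
$$

From all but at most $k-1$ of these intervals we can obtain a $(2^{\nu(I)}\delta_j,\,2\varepsilon_j)$-well, as follows.

- If $g$ is not regular, apply Lemma C.1 to each interval.
- If $g$ is regular, all but at most $k-1$ intervals lie within a single piece. For such an interval, $\operatorname{def}_g(I)\ge\operatorname{def}_f(I)/2\ge2^{\nu(I)}\delta_j>0$, so the piece is convex. Then $\psi^g_I$ is nonnegative and concave with maximum $\operatorname{def}_g(I)$. Since $\psi^f_I\ge\psi^g_I-2\varepsilon_j$, the interval $I$ is itself such a well. The well inequality is piecewise linear, so we can test it and discard the intervals that fail.

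Sort the remaining capacities as $\nu_1\ge\nu_2\ge\cdots$. Pair the first well with the second, the third with the fourth, and so on. Give each pair the smaller of its two capacities. The total capacity of the pairs is

$$
n_j=\nu_2+\nu_4+\cdots\ge\tfrac12\Big(\sum_l\nu_l-j\Big)\ge\tfrac14D_g(4\theta_j)-\tfrac12kj.
$$

By Proposition 3.1(3), there is a $j_0$, depending only on $g$, such that $n_j\ge\frac15D_g(4\theta_j)$ for all $j\ge j_0$. Also $n_j\le2^j$, because the defects sum to at most $1$.

**The reduction.** Given a formula with $n>2^{j_0}$ variables, find the least $j\ge j_0$ with $n_j\ge n$. Then $j>j_0$, and minimality gives

$$
D_g(8\theta_j)\le5n_{j-1}<5n. \tag{12}
$$

Together with Proposition 3.1(3), this implies $j=o(n)$.

Distribute the variables among the pairs without exceeding their capacities, and drop the unused pairs. A well remains a well when its parameter $\rho$ decreases. So Lemma C.2 applies with $\delta=\delta_j$ and $\xi=2\varepsilon_j$. Since $q_i\le2^j$, the construction time, $|M|$ and $1/\varepsilon_j$ are all at most $2^{O(j)}\mathrm{poly}(n)=2^{o(n)}$.

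If the formula is satisfiable, then $\mathrm{OPT}_f\ge\Lambda$. If every assignment violates a fraction $\kappa$ of the clauses, then

$$
\mathrm{OPT}_f\le\Lambda-\tfrac{50}6\varepsilon_j+2\varepsilon_j<\Lambda-6\varepsilon_j.
$$

Run a solver for $g$ at accuracy $\varepsilon_j$. If it returns a policy, evaluate that policy under $f$ by (11). By (1), either kind of output gives $\mathrm{OPT}_f$ within $3\varepsilon_j$. Comparing the result with $\Lambda-3\varepsilon_j$ distinguishes the two cases.

Finally, take $C=20000/\kappa$ and $c=c_0/6$. Since $L_g(\varepsilon_j)\ge L_j$, we have $C\varepsilon_jL_g(\varepsilon_j)\ge8\theta_j$. By (12), a solver with the running time in the theorem would make the whole procedure run in time $2^{5cn+o(n)}=O(2^{c_0n})$. This contradicts Gap-ETH. ∎

### C.7 Proof of Theorem 4.5

If $g$ is piecewise concave, Theorem 4.3 and Proposition 3.1(2) give a fully polynomial solver.

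Otherwise, apply the reduction of Appendix C.6 to a formula with $m=\mathrm{poly}(n)$ clauses, taking $\kappa=1/m$. Its two cases are then exactly satisfiability and unsatisfiability. The bounds on $n_j$ and the choice of $j_0$ do not depend on $\kappa$. So we still have $j=o(n)$, and both $|M|$ and $1/\varepsilon_j$ are $2^{o(n)}$. A fully polynomial solver would decide satisfiability in time $2^{o(n)}$, contradicting ETH. ∎
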